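\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tg}{\tilde{\gamma}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{Small Initialization in Diagonal Linear Classification:\\ A Simplex Path to the Rich Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

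\begin{document}
\maketitle

\begin{abstract}
We study gradient flow on the exponential loss over diagonal linear networks when the initialization scale $\alpha$ and the training loss $\epsilon$ vanish together. Small initialization is usually seen as a shortcut to the ``rich'' limit, but we show that it can postpone that limit. At depth two, for almost every separable dataset, the classifier at $\log(1/\epsilon)=\alpha^{-2p}$ converges to an explicit step function of $p$, whose values are vertices of the $\ell_1$ max-margin program. These step functions can reproduce any nondegenerate run of the parametric simplex method, so they can have exponentially many steps. We also find the worst-case accuracy needed to approach the $\ell_1$ max-margin, with sharp exponents at all scales. It is smallest near $\alpha=1/\sqrt d$ in dimension $d$. At larger depth, a network with small initialization never leaves the first set of features that separates the data.
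\end{abstract}

\section{Introduction}

The scale of initialization is one of the main controls on which predictor gradient descent selects. Large initialization makes a network behave like a kernel machine \citep{chizat2019}, while small initialization is associated with sparse, ``rich'' solutions. For regression with diagonal linear networks this picture is exact: the implicit bias moves from the $\ell_2$ norm to the $\ell_1$ norm as the scale $\alpha$ decreases to zero \citep{woodworth2020}.

\citet{moroshko2020} showed that classification has a second control, the \textbf{training accuracy} $\log(1/\epsilon)$, where $\epsilon$ is the loss at which training stops. A two-layer diagonal network reaches the $\ell_1$ max-margin from every $\alpha$ if it is trained forever. As $\alpha\to\infty$, however, it needs accuracy of order $\alpha^2$ just to leave the kernel regime. Their theory concerns large $\alpha$. In their simulations, decreasing $\alpha$ lowers the accuracy required, and very small $\alpha$ leads straight to the $\ell_1$ solution.

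This suggests the question we address: \emph{can a smaller initialization always substitute for a more accurate optimization?} If it cannot, what is learned when $\alpha$ and $\epsilon$ vanish together, and which scale needs the least accuracy?

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $\alpha\to0$ & $\alpha$ fixed & $\alpha\to\infty$\\
\hline
$\epsilon\to0$ & \textbf{this paper} & rich limit \citep{lyu2020,chizat2020} & kernel-to-rich transition \citep{moroshko2020}\\
\hline
\end{tabular}
\caption{Joint limits of the initialization scale and the training loss.}
\end{table}

The answer to the first question is negative. From a small initialization, features are recruited greedily until they separate the data. At that moment the unused weights are still a power of $\alpha$. From then on, weights grow only polynomially in the accuracy. A feature that the greedy stage missed therefore has to wait until the accuracy is a power of $1/\alpha$. We make this precise for networks of depth $D$ in dimension $d$.

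\begin{itemize}
\item For $D=2$ and almost every separable dataset, we identify the limit of the classifier at accuracy $\alpha^{-2p}$. It is a step function of $p$, computed by a finite pivoting procedure, and only its last value maximizes the $\ell_1$ margin (Theorem~\ref{thm:main}).
\item Every nondegenerate run of the parametric (shadow-vertex) simplex method on a polytope occurs as such a step function. In particular, there can be $2^{d/2}$ different implicit biases along one trajectory (Theorem~\ref{thm:simplex}).
\item For $D=2$, every separable dataset and every $\alpha$, an accuracy of order $\alpha^2(d+\alpha^{-2})^{1+1/\delta}$ gives the $\ell_1$ max-margin up to a factor $1+\delta$. Two-point datasets show that the exponent is sharp at all scales simultaneously. In the worst case, the best scale is $\alpha=d^{-1/2}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:best}).
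\item For $D>2$ the greedy stage is the same, but its choice of features is never corrected (Theorem~\ref{thm:deep}).
\end{itemize}

\paragraph{Notation} Powers and inequalities of vectors are taken entrywise, $\circ$ is the entrywise product, and $\one$ is the all-ones vector. We write $\Delta_N$ for the probability simplex in $\bR^N$, and $\Delta_S$ for the probability vectors in $\bR^{2d}$ supported on $S\subseteq[2d]$. For $\q\in\Delta_N$, let $\KL(\q)=\sum_nq_n\log(Nq_n)\in[0,\log N]$.

\section{Rich limits in regression and classification}\label{sec:background}

We use the model of \citet{moroshko2020}. The data are $\x_1,\dots,\x_N\in\bR^d$, with the labels absorbed into the inputs. We assume throughout that they are separable, so that the $\ell_1$ max-margin $\gamma_1=\max_{\|\w\|_1\le1}\min_n\x_n^\top\w$ is positive. A diagonal network of depth $D\ge2$ has parameters $\bu=(\bu_+,\bu_-)\in\bR^{2d}$ and predictor $\w=\bu_+^D-\bu_-^D$. It is trained by
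\begin{equation}\label{eq:gf}
\dot\bu=-\nabla\cL(\bu),\qquad \bu(0)=\alpha\one,\qquad \cL(\bu)=\frac1N\sum_{n=1}^N\exp(-\x_n^\top\w).
\end{equation}
The accuracy $\tg=-\log\cL$ and the margin $\gamma=\min_n\x_n^\top\w$ satisfy $\gamma\le\tg\le\gamma+\log N$. We take one fact about \eqref{eq:gf} from earlier work.

\begin{lemma}[Consequence of Lemma 3 in \citep{moroshko2020}]\label{lem:loss}
For separable data, every $D\ge2$ and every $\alpha>0$, we have $\cL(\bu(t))\to0$ as $t\to\infty$.
\end{lemma}

Given a stopping loss $\epsilon(\alpha)$, let $T_\alpha$ be the time at which $\cL=\epsilon(\alpha)$, and put $\hat\w_\alpha=\w(T_\alpha)/\gamma(T_\alpha)$. To measure the cost of reaching the rich limit, define for $\delta>0$
\begin{equation}\label{eq:Gamma}
\Gamma_\delta(\alpha)=\sup\Big\{\tg(t):\ \gamma(t)<\frac{\gamma_1}{1+\delta}\,\|\w(t)\|_1\Big\},
\end{equation}
with $\sup\emptyset=0$. Beyond this accuracy, the $\ell_1$ margin stays within a factor $1+\delta$ of optimal.

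\paragraph{Vanishing loss} For fixed $\alpha$, limit directions of homogeneous networks are KKT points of a max-margin problem in parameter space \citep{lyu2020}. For two-layer diagonal networks the limit maximizes the $\ell_1$ margin \citep{gunasekar2018,chizat2020,pesme2024}. In other architectures it may be suboptimal \citep{vardi2022}, even from small initialization \citep{lyu2021}. The closest quantitative result is Proposition~6 of \citet{chizat2020}. It bounds the margin gap in terms of the number of normalized gradient steps, with a constant that depends on the trajectory of the norm. More recently, \citet{jacobs2026} estimated how long it takes for the mirror potential of this model to become comparable to the $\ell_1$ norm, and their estimate improves as the scale decreases. None of these works determines $\Gamma_\delta(\alpha)$ for small $\alpha$.

\paragraph{Vanishing initialization} For the square loss, the trajectory jumps between saddles as $\alpha\to0$ and ends at the minimum $\ell_1$ norm interpolator \citep{berthier2023,pesme2023}. This has been extended to deeper networks \citep{zhao2026} and to general mirror flows on quadratic losses \citep{berthier2026}. We borrow from these works the idea of following a piecewise linear dual variable. They describe predictors of bounded size, which in classification corresponds only to the stage before the data are separated. Our main subject is the stage after it, in which the predictor grows like a power of $1/\alpha$.

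\section{A pivoting procedure for diagonal linear networks}\label{sec:procedure}

Let $X=[\x_1,\dots,\x_N]$ and $A=[X^\top,-X^\top]\in\bR^{N\times2d}$, with columns $\ba_j$. We call $j\in[2d]$ a \emph{unit}, and we call units $i$ and $d+i$ \emph{opposite}. With $\bv=\bu^D$ and $P=[I,-I]$, we have $\w=P\bv$ and $X^\top\w=A\bv$. The best margin available to a set $S$ of units is the value of a matrix game:
\begin{equation}\label{eq:game}
\rho(S)=\max_{\pi\in\Delta_S}\min_n\,[A\pi]_n=\min_{\q\in\Delta_N}\max_{j\in S}\ba_j^\top\q,\qquad\rho(\emptyset)=-\infty.
\end{equation}
Thus $\rho([2d])=\gamma_1$, and $S$ can separate the data exactly when $\rho(S)>0$.

The procedure keeps a \emph{height} $z_j$ for each unit. For $D=2$, height $z_j$ represents a weight of size $u_j^2\approx\alpha^{-2z_j}$. Start from $\z^0=-\one$, and for $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Let $p_k=\max(0,\max_jz_j^k)$ and $S_k=\{j:z_j^k=p_k\}$. Put $\rho_k=\rho(S_k)$ and $\rho_k^+=\max(\rho_k,0)$.
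\item If $\rho_k<0$, let $\q^k$ minimize $\KL(\q)$ over $\{\q\in\Delta_N:\ba_j^\top\q\le0\ \forall j\in S_k\}$. If $\rho_k>0$, let $\pi^k$ and $\q^k$ be the optimal strategies in \eqref{eq:game} for $S_k$, and put $\w^k=P\pi^k/\rho_k$.
\item If $\ba_j^\top\q^k\le\rho_k^+$ for all $j$, stop, and set $K=k$ and $h_K=p_{K+1}=\infty$. Otherwise advance until another unit reaches the top:
\[
h_k=\min_{j:\ \ba_j^\top\q^k>\rho_k^+}\ \frac{p_k-z_j^k}{\ba_j^\top\q^k-\rho_k^+},\qquad\z^{k+1}=\z^k+h_kA^\top\q^k.
\]
\end{enumerate}

Both subproblems in step 2 are familiar from boosting. The first is an entropy projection of the kind used by \citet{kivinen1999}, and the second is the restricted linear program of LPBoost \citep{demiriz2002}. The entering rule is different, since it depends on the whole history through the heights.

\begin{condition}[Nondegeneracy]\label{cond}
Every set $S_k$ met by the procedure has $\rho_k\ne0$. When $\rho_k>0$, both optimal strategies in \eqref{eq:game} are unique.
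\end{condition}

This is a finite condition on the data alone, and it allows several units to enter at once.

\begin{lemma}\label{lem:procedure}
Condition~\ref{cond} holds for Lebesgue-almost every separable dataset. Under it, the procedure stops, and no $S_k$ contains two opposite units. Moreover, there is $1\le k_*\le K$ such that $\rho_k<0$ for $k<k_*$ and
\[
0<\rho_{k_*}<\dots<\rho_K=\gamma_1,\qquad0=p_0=\dots=p_{k_*}<p_{k_*+1}<\dots<p_{K+1}=\infty.
\]
\end{lemma}

The proof is in Appendix~\ref{app:procedure}. We call $S_*=S_{k_*}$ the \emph{first separating set}, and we call the later steps \emph{pivots}. For $k\ge k_*$, the predictor $\w^k$ has margin $1$ and norm $\|\w^k\|_1=1/\rho_k$. It is the $\ell_1$ max-margin predictor among those built from the signed features in $S_k$, and $\pi^k/\rho_k$ is a vertex of $\{\bv\ge0:A\bv\ge\one\}$.

\section{Theoretical Analysis: From the First Separator to the Rich Limit}\label{sec:analysis}

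\paragraph{The joint limit} Our main result shows that the ratio of $\log\log(1/\epsilon)$ to $\log(1/\alpha^2)$ determines the implicit bias.

\begin{theorem}\label{thm:main}
Let $D=2$, assume Condition~\ref{cond}, and suppose that
\[
\lim_{\alpha\to0}\frac{\log\log(1/\epsilon(\alpha))}{\log(1/\alpha^2)}=p.
\]
\begin{enumerate}
\item[(a)] If $p_k<p<p_{k+1}$ with $k_*\le k\le K$, then $\hat\w_\alpha\to\w^k$.
\item[(b)] If $p=0$ and $\limsup_{\alpha\to0}\epsilon(\alpha)<1/N$, then every limit point of $\hat\w_\alpha/\|\hat\w_\alpha\|_1$ lies in $P\Delta_{S_*}$. In particular, $\liminf_{\alpha\to0}\|\hat\w_\alpha\|_1\ge1/\rho_{k_*}$.
\item[(c)] If $k>k_*$ and $\rho_{k-1}<\gamma_1/(1+\delta)<\rho_k$, then $\Gamma_\delta(\alpha)=\alpha^{-2p_k+o(1)}$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Suppose there is at least one pivot. Then part (b) shows that the limits $\alpha\to0$ and $\epsilon\to0$ do not commute: at any fixed loss below $1/N$, vanishing initialization misses the $\ell_1$ max-margin by a factor of at least $\gamma_1/\rho_{k_*}>1$. Part (c) shows that the accuracy needed to close this gap diverges as $\alpha\to0$.

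\paragraph{Which paths occur} The sequence of biases can be as complicated as a run of the simplex method. Let $\cP=\{\xi\in\bR^d:\xi\ge0,\ E\xi=\bb\}$ be nonempty and bounded, where $E\in\bR^{m\times d}$ has rank $m\ge1$. The parametric simplex method \citep{gass1955} follows the minimizer of $(\f+p\bc)^\top\xi$ over $\cP$ as $p$ grows from $0$ to $\infty$. Call the run \emph{nondegenerate} if every vertex of $\cP$ has exactly $m$ positive coordinates, and the minimizer is unique for $p=0$ and for all but finitely many $p>0$. Let $\xi^1,\dots,\xi^L$ be the distinct unique minimizers, in order.

\begin{theorem}\label{thm:simplex}
For every nondegenerate run, there are a dataset of $m+1$ points in $\bR^d$ satisfying Condition~\ref{cond} and a positive diagonal matrix $C$ such that
\[
k_*=1,\qquad K=L,\qquad\w^k=C\xi^k\quad(1\le k\le L).
\]
In particular, for every $m\ge1$ there is a dataset of $m+1$ points in $\bR^{2m}$ for which Theorem~\ref{thm:main}(a) gives $2^m$ distinct limits.
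\end{theorem}

The proof is in Appendix~\ref{app:simplex}. The last claim combines our reduction with the classical fact that parametric runs can be exponentially long \citep{murty1980,goldfarb1983,gartner2013}.

\paragraph{The best initialization scale} We now turn to bounds at finite $\alpha$. They do not need Condition~\ref{cond}.

\begin{theorem}\label{thm:upper}
Let $D=2$. For every separable dataset and all $\alpha,\delta>0$, with $r=\gamma_1/(1+\delta)$,
\[
\Gamma_\delta(\alpha)\le r\alpha^2\Big(2d+\frac{\log N}{r\alpha^2}\Big)^{1+1/\delta}.
\]
\end{theorem}

For large $\alpha$ the bound is of order $\alpha^2$. This is the scale found by \citet{moroshko2020}, here without their support vector stability condition. For small $\alpha$ and $N\ge2$ it is of order $\alpha^{-2/\delta}$, and it is smallest at $\alpha^2=\log N/(2d\delta r)$. The next result shows that a single dataset can exhibit both branches.

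\begin{theorem}\label{thm:lower}
Let $D=2$, $\delta>0$ and $0<\theta<1/\delta$. There are positive constants $b,B,c_0,C_0$, depending only on $\delta$ and $\theta$, such that for every $d\ge2$ the dataset
\[
\x_1=(1,\dots,1,b),\qquad\x_2=(B,\dots,B,b)
\]
has $\gamma_1=b$ and satisfies $\Gamma_\delta(\alpha)\ge c_0\,\alpha^2(d+\alpha^{-2})^{1+\theta}$ for all $\alpha$ with $d+\alpha^{-2}\ge C_0$.
\end{theorem}

\begin{corollary}\label{cor:best}
Let $D=2$, and let $\Gamma^{\rm worst}_\delta(\alpha,d)$ be the supremum of $\Gamma_\delta(\alpha)$ over datasets of at most $d$ points in $\bR^d$ with $\gamma_1=1$. For every $a\in\bR$,
\[
\lim_{d\to\infty}\frac{\log\Gamma^{\rm worst}_\delta(d^{-a/2},d)}{\log d}=
\begin{cases}1-a+1/\delta&\text{if }a\le1,\\ a/\delta&\text{if }a\ge1.\end{cases}
\]
This exponent has its unique minimum at $a=1$, that is, at $\alpha=d^{-1/2}$.
\end{corollary}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. The best scale is the one at which $\|\bu(0)\|_2$ is of order one.

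\paragraph{Effect of depth} Deeper networks find the same first separating set, but they make no pivots.

\begin{theorem}\label{thm:deep}
Let $D>2$ and assume Condition~\ref{cond}. For every $j\notin S_*$,
\[
\lim_{\alpha\to0}\ \sup_{t:\ \cL(\bu(t))\le1/(2N)}\ \Big|\frac{u_j(t)}{\alpha}-|z_j^{k_*}|^{-1/(D-2)}\Big|=0.
\]
Consequently, for every sufficiently small fixed $\alpha$, all limit points of $\w(t)/\|\w(t)\|_1$ as $t\to\infty$ lie in $P\Delta_{S_*}$.
\end{theorem}

The proof is in Appendix~\ref{app:deep}.

\section{Examples and Discussion}\label{sec:examples}

The examples below are exact evaluations of the procedure.

\paragraph{Two points in the plane} Let $\x_1=(1,1.1)$ and $\x_2=(9,1.4)$. The data mean is $(5,1.25)$, so after one step the two positive units have heights $(0,-0.75)$. The first feature separates the data, with $\rho_1=1$ and $\q^1=(1,0)$. The second feature closes the gap at rate $0.1$, which gives $p_2=7.5$. At depth two, the classifier therefore stays at $(1,0)$ until $\log(1/\epsilon)=\alpha^{-15+o(1)}$, and only then moves to the $\ell_1$ solution $(0,1/1.1)$. At any larger depth and small $\alpha$ it converges to $(1,0)$, although $(0,1/1.1)$ also has a smaller $\ell_{2/D}$ quasi-norm.

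\paragraph{The datasets of Moroshko et al.} On each of the three depth-two datasets in Figure~3 of \citep{moroshko2020}, the feature with the largest mean already attains $\gamma_1$. Hence $K=k_*=1$, which explains why no delay appears in those simulations.

Their Figure~4(b) uses the points $(0.6,0.7,0.1)$, $(0.4,0.6,0.6)$ and $(1,0.5,0.5)$ at depth three, and shows small initializations converging to a local minimum on the first axis. Here the positive units have heights $(0,-0.1,-0.4)$ after one step and $S_*=\{1\}$, so Theorem~\ref{thm:deep} proves this observation. At depth two, the same data give one pivot, from $(5/2,0,0)$ to $(1/4,3/2,0)$, at $p_2=1/5$.

\paragraph{Gaussian data} Pivots also occur for random data. Fix $d\ge2$, draw standard Gaussian inputs, and label them by the sign of the first coordinate. With probability tending to one as $N\to\infty$, the first feature has the largest mean in absolute value, so $S_*=\{1\}$. Then $\q^1$ sits on the example closest to the boundary, and $\rho_1\to0$ in probability. The second coordinate of that example is an independent standard Gaussian, so $K>1$ with probability tending to one. Here the first limit $\w^1$ is exactly the true classifier, and the pivots lead away from it. A delayed rich limit can thus help generalization.

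\paragraph{What remains open} We have not described the limit at the exponents $p=p_k$, or for data that violate Condition~\ref{cond}. Theorems~\ref{thm:upper} and~\ref{thm:lower} match in their exponents, but not up to constant factors. For $D>2$ we locate the limit in $P\Delta_{S_*}$ without saying which point is selected. All our results concern gradient flow on the exponential loss.

\section*{Broader Impact}

This work is theoretical. It gives a reason for caution when a max-margin solution is used as a model of a network trained from small initialization, since the two can differ even at extremely small loss.

\newpage
\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Outline}

Appendix~\ref{app:prelim} rescales the dynamics. Appendix~\ref{app:aux} proves Lemma~\ref{lem:procedure}, a monotonicity lemma, and the convergence of the heights, which is the central step. Appendix~\ref{app:two} contains the proofs for $D=2$, and Appendix~\ref{app:deep} the proof for $D>2$.

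\section{Preliminaries and Notation for the Proofs}\label{app:prelim}

\paragraph{Example weights} Let $a_{\max}=\max_{n,j}|A_{nj}|$. Along the flow, define $\q\in\Delta_N$ by $q_n\propto\exp(-[A\bv]_n)$. The Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
\tg=\q^\top A\bv+\KL(\q)\le\q'^\top A\bv+\KL(\q')\qquad\text{for all }\q'\in\Delta_N.
\end{equation}
The flow \eqref{eq:gf} reads $\dot\bu=D\cL\,\bu^{D-1}\circ A^\top\q$, so $\bu$ stays positive. Separability gives $A^\top\q\ne0$. Hence $\tg$ increases strictly from $0$, and it tends to $\infty$ by Lemma~\ref{lem:loss}. Taking $\q'$ uniform in \eqref{eq:gibbs} gives $\tg\le a_{\max}\|\bv\|_1$, so $\|\bv\|_1\to\infty$ as $t\to\infty$.

\paragraph{Heights and rescaled time} For $\alpha<1$, put $\Lambda=\log(1/\alpha^2)$ and
\[
z_j^\alpha=\frac{\log u_j^2}{\Lambda},\quad\eta=\frac1\Lambda\quad(D=2);\qquad
z_j^\alpha=-\Big(\frac{\alpha}{u_j}\Big)^{D-2},\quad\eta=\frac{D-2}{2}\,\alpha^{D-2}\quad(D>2).
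\]
In both cases $\eta\to0$ as $\alpha\to0$. Define a new time $s$ by $ds/dt=2D\eta\cL$ and $s(0)=0$. Direct differentiation gives, for every depth,
\begin{equation}\label{eq:dual}
\z^\alpha(s)=-\one+A^\top\lambda^\alpha(s),\qquad\lambda^\alpha(s)=\int_0^s\q,\qquad\q^\top A\bv=\eta\,\frac{d}{ds}\|\bu\|_2^2.
\end{equation}
The time $s$ ranges over an interval $[0,s_\infty^\alpha)$. For $D=2$ we have $s_\infty^\alpha=\infty$, because $\z^\alpha$ is Lipschitz and $\bv$ is unbounded. For $D>2$ we extend $\lambda^\alpha$ and $\z^\alpha$ to all $s\ge0$ by taking $\q$ uniform for $s\ge s_\infty^\alpha$. The functions $\lambda^\alpha$ and $\z^\alpha$ are Lipschitz, uniformly in $\alpha$.

\paragraph{The limit path} Let $s_k=h_0+\dots+h_{k-1}$ and $s_*=s_{k_*}$. For $s\in[s_k,s_{k+1})$, define
\[
\bar\z(s)=\z^k+(s-s_k)A^\top\q^k,\qquad\bar p(s)=p_k+(s-s_k)\rho_k^+.
\]
Every $j\in S_k$ has $\ba_j^\top\q^k\le\rho_k^+$, so $h_k>0$. Let $U_k=\{j\in S_k:\ba_j^\top\q^k=\rho_k^+\}$. By the choice of $h_k$, on $[s_k,s_{k+1})$ we have
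\begin{equation}\label{eq:gap}
\bar z_j\le\bar p\ \text{ for all }j,\qquad\bar z_j=\bar p\ \text{ for }j\in U_k,\qquad\bar z_j<\bar p\ \text{ for }j\notin S_k.
\end{equation}

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:procedure}}\label{app:procedure}

The heights of opposite units always sum to $-2$, while the members of $S_k$ have nonnegative height. So no $S_k$ contains two opposite units.

\paragraph{Genericity} Fix a nonempty set $S$ with no two opposite units. The submatrix $A_S$ consists of distinct columns of $X^\top$, up to sign. Since there are finitely many such sets, it suffices to show that almost every matrix game $G\in\bR^{N\times|S|}$ has nonzero value and unique optimal strategies.

For fixed $G$ and $\mathbf{y}\in\bR^N$, the value of $G+\mathbf{y}\one^\top$ is $\min_\q\big(\max_j[G^\top\q]_j+\mathbf{y}^\top\q\big)$. This is concave in $\mathbf{y}$, and every minimizer $\q$ is a supergradient. A concave function is differentiable almost everywhere, so the minimizer is unique for almost every $\mathbf{y}$. By Fubini's theorem, it is unique for almost every $G$. The perturbations $G+\one\mathbf{y}^\top$ give the same conclusion for $\pi$. Finally, adding a constant to all entries shifts the value by that constant, so the value is nonzero almost everywhere.

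\paragraph{Termination} If the procedure does not stop at step $k$, then in both cases below $p_{k+1}=p_k+h_k\rho_k^+$, and $S_{k+1}$ contains $U_k$ together with a unit $j$ satisfying $\ba_j^\top\q^k>\rho_k^+$.

Suppose first that $p_k=0$ and $\rho_k<0$, as holds for $k=0$. The procedure does not stop, because $\max_j\ba_j^\top\q^k\ge\gamma_1>0$. Removing inactive constraints does not change the solution of a strictly convex problem. Hence $\q^k$ is the unique minimizer of $\KL$ under the constraints indexed by $U_k$. If $\rho_{k+1}<0$, then $\q^{k+1}$ satisfies these constraints and differs from $\q^k$, so $\KL(\q^{k+1})>\KL(\q^k)$. No set can repeat during this stage, and so we reach a first index $k_*$ with $\rho_{k_*}>0$. It has $p_{k_*}=0$.

Suppose next that $\rho_k>0$. The convex functions $\max_{j\in U_k}\ba_j^\top\q$ and $\max_{j\in S_k}\ba_j^\top\q$ agree near $\q^k$. Hence $\q^k$ is also the unique minimizer of the first. If the procedure continues, it follows that $\max_{j\in S_{k+1}}\ba_j^\top\q>\rho_k$ for every $\q\in\Delta_N$. Thus $\rho_{k+1}>\rho_k$, and also $p_{k+1}>p_k$. Again no set repeats, so the procedure stops. At that point $\gamma_1\le\max_j\ba_j^\top\q^K\le\rho_K\le\gamma_1$. \qed

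\subsection{Monotonicity of the margin for $D=2$}

For $D=2$ and any $\alpha>0$, let $\tau=4\int_0^t\cL$, so that $\tau=\Lambda s$ when $\alpha<1$. Then
\begin{equation}\label{eq:tau}
\frac{d\bv}{d\tau}=\bv\circ A^\top\q,\qquad\bv(0)=\alpha^2\one,
\end{equation}
and $\tau$ ranges over $[0,\infty)$. Put $M=\|\bv\|_1=\|\bu\|_2^2$ and $R=(\tg-\log N)/M$. Note that
\begin{equation}\label{eq:R}
\gamma\ge RM,\qquad M\ge\|\w\|_1.
\end{equation}
The next lemma specializes the monotonicity argument of \citet{lyu2020}.

\begin{lemma}\label{lem:mono}
We have $RM\le dM/d\tau\le\tg=RM+\log N$, and $R^+=\max(R,0)$ is nondecreasing.
\end{lemma}

\begin{proof}
Let primes denote derivatives in $\tau$. By \eqref{eq:gibbs} and \eqref{eq:tau}, $M'=\q^\top A\bv=\tg-\KL(\q)$, which gives the first claim. Since $\nabla_\bv\tg=A^\top\q$, the Cauchy--Schwarz inequality gives $\tg'=\sum_jv_j(\ba_j^\top\q)^2\ge(M')^2/M$. Therefore
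\[
MR'=\tg'-RM'\ge\frac{M'(M'-RM)}{M},
\]
and the right side is nonnegative whenever $R\ge0$.
\end{proof}

\subsection{Convergence of the heights}

\begin{lemma}\label{lem:heights}
Assume Condition~\ref{cond} and let $\alpha\to0$.
\begin{enumerate}
\item[(i)] For every $D\ge2$, $\z^\alpha\to\bar\z$ uniformly on $[0,s_*]$. For each $s<s_*$, we have $s<s_\infty^\alpha$ for all small $\alpha$, and $\limsup\tg(s)\le\log N$.
\item[(ii)] For $D=2$, $\z^\alpha\to\bar\z$ uniformly on compact subsets of $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the intervals $[s_k,s_{k+1})$ by induction, for $k<k_*$ if $D>2$ and for $k\le K$ if $D=2$. Assume that $\z^\alpha\to\bar\z$ on $[0,s_k]$ and that $\liminf s_\infty^\alpha\ge s_k$. Both hold for $k=0$.

By the Arzel\`a--Ascoli theorem, every sequence $\alpha\to0$ has a subsequence along which $\lambda^\alpha$ converges locally uniformly to some $\lambda$. It suffices to prove the claims along such a subsequence. Put $\z=-\one+A^\top\lambda$, so that $\z(s_k)=\z^k$. Let $\sigma\le s_{k+1}$ be maximal such that
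\begin{equation}\label{eq:below}
z_j<\bar p\quad\text{on }[s_k,\sigma)\quad\text{for all }j\notin S_k.
\end{equation}
By continuity, $\sigma>s_k$. Fix $s\in(s_k,\sigma)$ and consider the average example weight
\[
\mathbf{Q}=\frac{\lambda(s)-\lambda(s_k)}{s-s_k}\in\Delta_N.
\]
We will show that $\mathbf{Q}=\q^k$. Since $s$ is arbitrary, this gives $\z=\bar\z$ on $[s_k,\sigma)$. Then \eqref{eq:gap} and the maximality of $\sigma$ force $\sigma=s_{k+1}$, as required.

\emph{Before separation: $k<k_*$, any $D\ge2$.} Here $\bar p=0$. By \eqref{eq:below} and continuity, there are $g>0$ and an interval $I=[s',s]$ on which $z_j^\alpha\le-g$ for all $j\notin S_k$ and all small $\alpha$. We take $s'<s_k$ if $k\ge1$, and $s'=0$ if $k=0$. By the definition of the heights, $v_j\to0$ uniformly on $I\cap[0,s_\infty^\alpha)$ for every $j\notin S_k$.

If $S_k\ne\emptyset$, apply \eqref{eq:gibbs} with $\q'$ an optimal strategy in \eqref{eq:game} for $S_k$. On $I\cap[0,s_\infty^\alpha)$ this gives
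\[
0\le\tg\le\rho_k\sum_{j\in S_k}v_j+\log N+o(1).
\]
Since $\rho_k<0$, the whole vector $\bv$ is bounded there, uniformly in small $\alpha$. This is also true if $S_k=\emptyset$. Now $s_\infty^\alpha>s'$ for small $\alpha$, and $\bv$ is unbounded as time approaches $s_\infty^\alpha$. Hence $s_\infty^\alpha>s$ for small $\alpha$.

Boundedness of $\bv$ gives $z_j(s)\le0$ for all $j$. For $j\in S_k$ we have $z_j(s_k)=0$, so $\ba_j^\top\mathbf{Q}\le0$. Thus $\mathbf{Q}$ is feasible for the problem that defines $\q^k$. Next, \eqref{eq:gibbs} with $\q'=\q^k$ gives
\begin{equation}\label{eq:plateau}
\tg\le\KL(\q^k)+o(1)\quad\text{uniformly on }I.
\end{equation}
Combining this with \eqref{eq:gibbs} and \eqref{eq:dual},
\[
\KL(\q)=\tg-\eta\frac{d}{ds}\|\bu\|_2^2\le\KL(\q^k)-\eta\frac{d}{ds}\|\bu\|_2^2+o(1).
\]
Average this inequality over $[s_k,s]$. The derivative term contributes $O(\eta)$, because $\bu$ is bounded. Jensen's inequality and the continuity of $\KL$ then give $\KL(\mathbf{Q})\le\KL(\q^k)$. By strict convexity, $\mathbf{Q}=\q^k$.

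It follows that $\sigma=s_{k+1}$, and hence also $\liminf s_\infty^\alpha\ge s_{k+1}$. This completes the induction step. The bound on $\tg$ in (i) follows from \eqref{eq:plateau} and the monotonicity of $\tg$.

\emph{After separation: $k\ge k_*$, $D=2$.} By Lemma~\ref{lem:mono} and \eqref{eq:gibbs} with $\q'=\q^k$,
\[
\frac1\Lambda\frac{dM}{ds}\le\tg\le\rho_kM+a_{\max}\sum_{j\notin S_k}v_j+\log N.
\]
On $[s_k,s]$ and for small $\alpha$, \eqref{eq:below} gives $v_j\le e^{\Lambda\bar p}$ for $j\notin S_k$. Also $1\le e^{\Lambda\bar p}$, and $\bar p$ has slope $\rho_k$. Therefore
\[
\frac{d}{ds}\big(Me^{-\Lambda\bar p}\big)\le\Lambda\,(2d\,a_{\max}+\log N).
\]
By the induction hypothesis, $Me^{-\Lambda\bar p}=e^{o(\Lambda)}$ at time $s_k$. So it is at most $e^{o(\Lambda)}$ at time $s$. Since $e^{\Lambda z_j^\alpha}=v_j\le M$, we get $z_j(s)\le\bar p(s)$ for all $j$. For $j\in S_k$ this says $\ba_j^\top\mathbf{Q}\le\rho_k$. Thus $\mathbf{Q}$ is an optimal strategy for $S_k$, and Condition~\ref{cond} gives $\mathbf{Q}=\q^k$.
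\end{proof}

\section{Proofs for $D=2$}\label{app:two}

\subsection{The joint limit: proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $k\ge k_*$. The limits in this paragraph and the next are uniform on compact subsets of $(s_k,s_{k+1})$. Since $\max_jv_j\le M\le2d\max_jv_j$, Lemma~\ref{lem:heights} gives $\Lambda^{-1}\log M\to\max_j\bar z_j=\bar p>0$. Lemma~\ref{lem:mono} and the bound $R\ge-(\log N)/M$ give
\[
\Big|\frac1\Lambda\frac{d\log M}{ds}-R^+\Big|\le\frac{\log N}{M}\to0.
\]
So the average of $R^+$ over any nontrivial compact subinterval tends to $\rho_k$.

By monotonicity, the values of $R^+$ on a compact subinterval lie between its averages over short intervals just before and just after it. Using also $\tg=RM+\log N$, we conclude that
\begin{equation}\label{eq:limits}
R\to\rho_k,\qquad\Lambda^{-1}\log\tg\to\bar p.
\end{equation}
Let $s^\alpha$ denote the stopping time $T_\alpha$ in rescaled time.

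\paragraph{Part (a)} The accuracy increases with $s$, and $\bar p$ increases strictly from $p_k$ to $p_{k+1}$ on $(s_k,s_{k+1})$. By \eqref{eq:limits}, $s^\alpha$ converges to the point of this interval at which $\bar p=p$. Let $\pi$ be a limit point of $\bv/M$ at time $s^\alpha$. By \eqref{eq:gap} and Lemma~\ref{lem:heights}, $\pi\in\Delta_{S_k}$. By \eqref{eq:R} and \eqref{eq:limits}, $\min_n[A\pi]_n\ge\rho_k$. Condition~\ref{cond} then gives $\pi=\pi^k$. Thus $\bv/M\to\pi^k$ and $\gamma/M\to\rho_k$, so $\hat\w_\alpha\to P\pi^k/\rho_k=\w^k$.

\paragraph{Part (b)} The stopping accuracy has lower limit greater than $\log N$, so Lemma~\ref{lem:heights}(i) gives $\liminf s^\alpha\ge s_*$. Since $p=0$, \eqref{eq:limits} with $k=k_*$ gives $\limsup s^\alpha\le s_*$. Hence $v_j(s^\alpha)\to0$ for $j\notin S_*$, while $M\ge\tg/a_{\max}$ stays bounded away from zero. Every limit point $\pi$ of $\bv/M$ therefore lies in $\Delta_{S_*}$. It satisfies $\min_n[A\pi]_n\le\rho_{k_*}$, and $\|P\pi\|_1=1$ because $S_*$ has no two opposite units. Since $\gamma(T_\alpha)>0$ for small $\alpha$, both claims follow.

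\paragraph{Part (c)} Let $r=\gamma_1/(1+\delta)$. For $p\in(p_{k-1},p_k)$, part (a) shows that $\gamma/\|\w\|_1\to\rho_{k-1}<r$ at accuracy $\alpha^{-2p}$. So $\Gamma_\delta(\alpha)\ge\alpha^{-2p}$ for small $\alpha$. For $p\in(p_k,p_{k+1})$ and small $\alpha$, \eqref{eq:limits} shows that $R>r$ at accuracy $\alpha^{-2p}$. By Lemma~\ref{lem:mono} this persists at all later times, and \eqref{eq:R} gives $\Gamma_\delta(\alpha)\le\alpha^{-2p}$. Now let $p$ tend to $p_k$ from each side. \qed

\subsection{Simplex paths: proof of Theorem~\ref{thm:simplex}}\label{app:simplex}

\paragraph{Normalizing the program} We make four changes. They preserve the sequence of minimizers, up to a positive rescaling of the coordinates.

First, since $\cP$ is nonempty and bounded, there is no nonzero $\xi\ge0$ with $E\xi=0$. Gordan's theorem gives $\mathbf{y}$ with $E^\top\mathbf{y}>0$. Then $\mathbf{y}^\top\bb=\mathbf{y}^\top E\xi^1>0$, and we scale $\mathbf{y}$ so that $\mathbf{y}^\top\bb=1$. Choose $m$ linearly independent vectors close to $\mathbf{y}$ in the hyperplane $\{\mathbf{y}':\mathbf{y}'^\top\bb=1\}$, and use them to recombine the equations. Now all entries of $E$ are positive, and $\bb=\one$.

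Second, add a large multiple of $E^\top\one$ to $\bc$. This changes $\bc^\top\xi$ by a constant on $\cP$. It makes $\bc>0$ and $E_J^{-\top}\bc_J>0$ for every invertible $m\times m$ column submatrix $E_J$.

Third, change variables to $\w=C\xi$ with $C=\diag(\bc)$. In the new variables,
\[
E>0,\qquad\bb=\one,\qquad\bc=\one,\qquad\nu_J:=E_J^{-\top}\one>0\ \text{ for every invertible }E_J.
\]

Fourth, let $J_1$ be the support of the first vertex, and subtract from $\f$ a combination of the rows of $E$ so that $\f$ vanishes on $J_1$. That vertex is nondegenerate and is the unique minimizer of $\f$, so $f_j>0$ for $j\notin J_1$. Rescale $\f$ so that $\f\le\frac12\one$. This only rescales the parameter $p$.

\paragraph{The dataset} Let $\x_1,\dots,\x_m$ be the rows of $E$, and let
\[
\x_{m+1}=\kappa(\one-\f)-\sum_{n\le m}\x_n,
\]
with $\kappa$ so large that $\x_{m+1}>\x_1$. All entries of the data are positive. The heights of the negative units therefore only decrease, and we omit these units from the notation. Every nonempty set of positive units has $\rho>0$. The data mean is proportional to $\one-\f$, so
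\[
\z^1=-\f,\qquad S_1=J_1,\qquad k_*=1.
\]

\paragraph{The restricted games} Let $S\subseteq[d]$ contain the support of a vertex of $\cP$. After division by $\rho(S)$, the optimal strategies for $S$ are exactly the primal and dual solutions of
\begin{equation}\label{eq:lp}
\min\ \one^\top\w\quad\text{s.t.}\quad\w\ge0,\quad w_j=0\ (j\notin S),\quad\x_n^\top\w\ge1\ (n\le m+1).
\end{equation}
Let $\w$ be a vertex that minimizes $\one^\top\w$ over the face of $\cP$ supported on $S$, and let $J$ be its support. It is nondegenerate, so its reduced costs are nonnegative, that is, $E_S^\top\nu_J\le\one$. Also $\x_{m+1}^\top\w>1$, $\nu_J>0$ and $\one^\top\nu_J=\one^\top\w$. Hence $\w$ and $(\nu_J,0)$ are primal and dual optimal for \eqref{eq:lp}.

By complementary slackness with $\w$, every dual solution has the form $(\nu,0)$ with $E_J^\top\nu=\one$. So the dual solution is unique. By complementary slackness with $\nu_J>0$, every primal solution satisfies $E\w=\one$, and so lies in $\cP$.

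\paragraph{Following the run} Suppose that each of $S_1,\dots,S_k$ contains the support of a vertex, as is true for $k=1$. Then $\q^1,\dots,\q^k$ are unique and have last coordinate zero. Take any $p\in(p_k,p_{k+1})$, and let $s$ satisfy $\bar p(s)=p$. We have $\bar\z(s)=-\f+E^\top\mu$ for some $\mu\in\bR^m$. By \eqref{eq:gap}, every $\w\in\cP$ satisfies
\[
(\f+p\one)^\top\w=(p\one-\bar\z(s))^\top\w+\mu^\top\one\ge\mu^\top\one,
\]
with equality if $\w$ is supported on $U_k$.

Every primal solution of \eqref{eq:lp} for $S_k$ lies in $\cP$, and it is supported on $U_k$ by complementary slackness. It therefore minimizes $\f+p\one$ over $\cP$ for all $p\in(p_k,p_{k+1})$. Since the run is nondegenerate, this solution is unique and is the vertex of the run for those $p$. Its support lies in $U_k$, which is contained in $S_{k+1}$ if the procedure continues. So the induction goes on, and Condition~\ref{cond} holds. The intervals $(p_k,p_{k+1})$ cover all but finitely many $p>0$, and the $\w^k$ are distinct by Lemma~\ref{lem:procedure}. Hence they list the whole run.

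\paragraph{An exponentially long run} For completeness we verify the known large shadow of the Klee--Minty cube \citep{gartner2013}. The cube is defined by
\[
y_{i-1}/3\le y_i\le1-y_{i-1}/3\qquad(1\le i\le m),\qquad y_0=0.
\]
The two inequalities in a pair are never tight together. So there are $2^m$ vertices, one for each choice of a tight inequality from every pair. In terms of its $2m$ slacks, the cube has the required form, with $m$ equations and $m$ positive coordinates at each vertex. At a vertex, $y_i$ lies in $[0,1/3]$ or in $[2/3,1]$ according to which inequality is tight. Hence $y_i$ determines $y_{i-1}$, and the vertices have distinct values of $y_m$.

At every vertex, $y_i^2=y_i-y_{i-1}/3+y_{i-1}^2/9$. By induction, some linear function $f$ agrees with $y_m^2$ at all vertices. There, $f-2py_m=(y_m-p)^2-p^2$, so the minimizer is the vertex whose last coordinate is closest to $p$. This run is nondegenerate and visits all $2^m$ vertices. \qed

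\subsection{The upper bound: proof of Theorem~\ref{thm:upper}}\label{app:upper}

We compare upper and lower bounds on the total weight $M$, as in the analysis of multiplicative weights \citep{freund1999}. Put $H=2d+\log N/(r\alpha^2)$, and let $\tau$ be a time at which $\gamma<r\|\w\|_1$. By \eqref{eq:R}, $R(\tau)<r$. By Lemma~\ref{lem:mono}, on all of $[0,\tau]$ we then have $R\le r$ and $dM/d\tau\le rM+\log N$. Since $M(0)=2d\alpha^2$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\tg(\tau)\le rM(\tau)+\log N\le r\alpha^2He^{r\tau}.
\end{equation}
On the other hand, $v_j(\tau)=\alpha^2\exp\big(\ba_j^\top\int_0^\tau\q\big)$ by \eqref{eq:tau}. Applying \eqref{eq:game} to the time average of $\q$ gives $M(\tau)\ge\alpha^2e^{\gamma_1\tau}$. Comparing with \eqref{eq:gronwall}, we get $e^{(\gamma_1-r)\tau}\le H$. Since $\gamma_1-r=\delta r$, this means $e^{r\tau}\le H^{1/\delta}$. Substituting into \eqref{eq:gronwall} gives $\tg(\tau)\le r\alpha^2H^{1+1/\delta}$. \qed

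\subsection{The lower bound: proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:best}}\label{app:lower}

Choose $b>1+\delta$ with $\theta(b-1)<1$. Then choose $B>4b$ so large that $\beta:=1-4b/B>\theta(b-1)$. Finally choose $\kappa>0$ with $(b-1)/(1+b\kappa)>\delta$. The last feature has margin $b$, and $\|\x_1\|_\infty=b$, so $\gamma_1=b$.

\paragraph{Reduced dynamics} Let $y=\sum_{i<d}w_i$. By \eqref{eq:tau},
\[
w_d=2\alpha^2\sinh(b\tau),\qquad y=2(d-1)\alpha^2\sinh\phi,
\]
where
\[
\phi(0)=0,\qquad\frac{d\phi}{d\tau}=q_1+Bq_2\ge1,\qquad q_2=\frac1{1+e^{(B-1)y}}.
\]
For $\tau>0$ all coordinates of $\w$ are positive and $\gamma=y+bw_d$. Hence
\[
\frac{\gamma_1\|\w\|_1}{\gamma}-1=\frac{(b-1)y}{y+bw_d}.
\]
This exceeds $\delta$ whenever $w_d\le\kappa y$. At any such time, $\Gamma_\delta(\alpha)\ge\tg\ge\gamma\ge y$.

\paragraph{The head start} Let $\tau_0$ be the time at which $y=1/B$, and let $\phi_0=\phi(\tau_0)$. Up to this time $q_2\ge1/(1+e)\ge1/4$, so $\tau_0\le4\phi_0/B$. Put $H=(d-1)e^{\phi_0}$. Since $e^{\phi_0}\ge1+\sinh\phi_0$,
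\begin{equation}\label{eq:H}
H\ge d-1+\frac1{2B\alpha^2}\ge\frac{d+\alpha^{-2}}{2B}.
\end{equation}

\paragraph{Conclusion} Consider the time $\tau$ at which $\phi=\phi_0+\theta\log H$. Since $d\phi/d\tau\ge1$, we have $\tau\le4\phi_0/B+\theta\log H$. If $C_0$ is large, then \eqref{eq:H} gives $\phi\ge1$, so $2\sinh\phi\ge e^\phi/2$. Using also $e^{\phi_0}\le H$, we obtain
\[
y\ge\tfrac12\alpha^2H^{1+\theta},\qquad w_d\le\alpha^2e^{b\tau}\le\alpha^2H^{1-\beta+b\theta}.
\]
Therefore $w_d/y\le2H^{\theta(b-1)-\beta}$. The exponent is negative, so this is at most $\kappa$ when $C_0$ is large. Thus $\Gamma_\delta(\alpha)\ge\frac12\alpha^2H^{1+\theta}$, and \eqref{eq:H} proves Theorem~\ref{thm:lower} with $c_0=\frac12(2B)^{-1-\theta}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:best}]
Take $\alpha^2=d^{-a}$ and $N\le d$. Theorem~\ref{thm:upper} bounds the upper limit by $-a+(1+1/\delta)\max(1,a)$. For the lower limit, divide the dataset of Theorem~\ref{thm:lower} by $b$, so that $\gamma_1=1$. By \eqref{eq:tau}, $\bv/b$ then follows the flow for the undivided data from $(\alpha^2/b)\one$, up to a change of time. The two flows have the same accuracies and the same $\Gamma_\delta$. So the lower limit is at least $-a+(1+\theta)\max(1,a)$ for every $\theta<1/\delta$.
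\end{proof}

\section{Proof for $D>2$}\label{app:deep}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\pi=\pi^{k_*}$. Then $A\pi\ge\rho_{k_*}\one$ and $\pi^\top\z^{k_*}=0$. By \eqref{eq:dual} and Lemma~\ref{lem:heights}(i), for all $s\ge s_*$,
\[
\pi^\top\z^\alpha(s)\ge\pi^\top\z^\alpha(s_*)+\rho_{k_*}(s-s_*)=o(1)+\rho_{k_*}(s-s_*),
\]
where the $o(1)$ term does not depend on $s$. For $D>2$, all heights are negative on $[0,s_\infty^\alpha)$. Hence $\limsup s_\infty^\alpha\le s_*$.

Lemma~\ref{lem:heights}(i) also shows that the accuracy $\log(2N)$ is not reached before rescaled time $s_*-o(1)$. So the entire part of the trajectory with $\cL\le1/(2N)$ occupies an interval of rescaled time that shrinks to the point $s_*$. The heights are uniformly Lipschitz, so $\z^\alpha\to\z^{k_*}$ uniformly on that part. For $j\notin S_*$ we have $z_j^{k_*}<0$ and $u_j/\alpha=|z_j^\alpha|^{-1/(D-2)}$, which proves the first claim.

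Now fix a small $\alpha$. The units outside $S_*$ stay bounded for all time, while $\|\bv\|_1\to\infty$. So every limit point of $\bv/\|\bv\|_1$ lies in $\Delta_{S_*}$. Since $S_*$ has no two opposite units, $\|\w\|_1/\|\bv\|_1\to1$, and the second claim follows.
\end{proof}

\end{document}
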